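\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\renewcommand{\b}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bP}{\bm{\Phi}}
\newcommand{\bS}{\bm{\Sigma}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Limits of Non-Greedy D-optimal Interrogation for Stable Linear Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how far greedy D-optimal (`\emph{infomax}') interrogation can be improved for
stable linear recurrent networks with Gaussian noise and a compact symmetric set of
stimuli spanning $\R^c$. We compare schemes by the number of observations they need,
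asymptotically, to reach a given determinant of the posterior precision. If the poles
have modulus at most $\rho<1$, no scheme of the same mean power beats the greedy one by
more than the factor $(c+1)/(1-\rho^2)$, whatever the number of neurons, the delays and
the noise covariance. On chains of leaky neurons, stimuli from the same set approach the
factor $c/(1-\rho^2)$. If only the mean power is limited and $\rho\le c/(c+2)$, the upper
bound is the exact worst case. Bayes-optimal planning with a fixed discount factor does not
remove the loss: on a set of delayed networks of positive measure, it too falls behind by
nearly $c/(1-\rho^2)$ at arbitrarily late times.
\end{abstract}

\section{Introduction}

Recordings from a neural circuit are short, so every stimulus should be informative. The
D-optimality, or infomax, principle selects the stimulus that most reduces the expected
entropy of the parameters \cite{fedorov,lewi}. When one trial has no effect on the next,
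this greedy choice is asymptotically optimal under regularity conditions
\cite{wynn,paninski,kujala}. In a recurrent network, however, a stimulus also shapes the
states in which later observations are made.

P\'oczos and L\H{o}rincz \cite{pl} reduced the greedy choice for noisy recurrent networks to
the maximization of a quadratic form. They left open when this rule is efficient, and what
can be gained by optimizing over several steps. A related greedy rule for linear systems
performs well in experiments \cite{blanke}, and planning ahead has been proposed as well
\cite{arbelaiz}. The best input for a \emph{given} linear system is a classical subject
\cite{goodwin}, and its advantage over random stimuli is studied in \cite{wj,cji}. We ask
for the largest possible advantage over the greedy rule. We are not aware of an earlier
bound on it that is uniform in the size of the network, or of matching examples.

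Our results concern stable linear networks with Gaussian noise, poles of modulus at most
$\rho$, and a compact symmetric stimulus set spanning $\R^c$. We show that (i) no scheme of
the same mean power, even one that knows the network, is asymptotically faster than the
greedy one by more than the factor $(c+1)/(1-\rho^2)$. This follows from a determinant
inequality that holds at every finite horizon. We construct (ii) networks on which stimuli
from the same set, tuned to the network, approach the factor $c/(1-\rho^2)$. For
$\rho\le c/(c+2)$ we also construct (iii) networks on which feedback of the same mean power
approaches the upper bound itself. Finally, (iv) we consider Bayes-optimal maximization of
discounted information. If the model has enough input delays, then on almost every such
network this planner is, at arbitrarily late times, hardly better than the greedy rule.

Sections~\ref{s:model} and \ref{s:bayes} define the model and the criterion.
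Section~\ref{s:greedy} computes the greedy baseline. Results (i)--(iii) are proved in
Section~\ref{s:bound} and result (iv) in Section~\ref{s:discount}.
Section~\ref{s:disc} compares them with earlier work and describes their limits.

\section{The Model}\label{s:model}

We take the model of \cite{pl} with the identity as activation function:
\begin{equation}
\b r_t=\sum_{i=0}^I\b F_i\b r_{t-1-i}+\sum_{j=0}^J\b B_j\b u_{t-j}+\b e_t,\qquad t\ge1 .
\label{e:model}
\end{equation}
The activities $\b r_t\in\R^d$ are observed and the stimuli $\b u_t\in\R^c$ are chosen. Both
vanish for $t\le0$. The noise is $\b e_t=\b V^{1/2}\bz_t$, where $\b V\succ0$ and the
$\bz_t$ are independent standard normal vectors. Put $p=d(I+1)$, $n=p+cJ$, $m=n+c$, and
\[
\b s_t=[\b r_{t-I};\ldots;\b r_t;\b u_{t-J+1};\ldots;\b u_t]\in\R^n,\quad
\b x_t=[\b s_{t-1};\b u_t]\in\R^m,\quad \b w_t=[\b u_t;\bz_t].
\]
Then $\b r_t=\b A\b x_t+\b e_t$, where $\b A\in\R^{d\times m}$ collects the weights, and
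\begin{equation}
\b s_t=\bP\b s_{t-1}+\b G\b w_t,\qquad \b G=[\b G_u,\b G_\zeta], \label{e:state}
\end{equation}
for suitable $\bP$ and $\b G$. The \emph{poles} $\lambda_1,\ldots,\lambda_p$ are the roots
of $\det(\lambda^{I+1}\b I-\sum_i\b F_i\lambda^{I-i})$. Together with $cJ$ zeros they are
the eigenvalues of $\bP$. The network is \emph{stable} if $\max_k|\lambda_k|\le\rho$ for
some $\rho<1$. For matrices, $|\cdot|$ is the determinant.

The stimulus set $\U\subset\R^c$ is compact, spans $\R^c$, and satisfies $\U=-\U$. Let
$\nu$ be a probability measure on $\U$ that maximizes the determinant of
$\b U=\int\b u\b u^\top d\nu$. We may take $\nu$ symmetric. The Kiefer--Wolfowitz theorem
\cite{kw} states that $\max_{\b u\in\U}\b u^\top\b U^{-1}\b u=c$. A linear change of the
stimulus coordinates affects neither the greedy rule nor ratios of determinants, so we
assume
\begin{equation}
\int\b u\b u^\top d\nu=\b I,\qquad \max_{\b u\in\U}\|\b u\|^2=c. \label{e:kw}
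\end{equation}

A \emph{scheme} is any rule that chooses $\b u_t$ from the past. It may be randomized and,
unless we say otherwise, may depend on $(\b A,\b V)$. It is \emph{amplitude-limited} if
$\b u_t\in\U$ for all $t$. It is \emph{power-limited} if
$\limsup_T T^{-1}\sum_{t\le T}\|\b u_t\|^2\le c$ almost surely (a.s.). The first property
implies the second. For a stable network and a power-limited scheme we have a.s.
\begin{equation}
\sum_{t\le T}\|\b x_t\|^2=O(T),\qquad \sum_{t\le T}\b x_t\bz_t^\top=o(T). \label{e:slln}
\end{equation}
The first relation holds because $\b x$ is the convolution of $\b w$ with a summable
kernel. The second follows from the martingale strong law: for predictable scalars $a_t$,
$\sum_{t\le T}a_t\bz_t=o(\sum_{t\le T}a_t^2)+O(1)$ a.s.\ \cite{laiwei}.

\section{The Bayesian Criterion}\label{s:bayes}

Give $(\b A,\b V)$ a proper normal--inverted Wishart prior with precision parameter
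$\b K_0\succ0$. After $T$ steps this parameter is
\[
\b K_T=\b K_0+\sum_{t\le T}\b x_t\b x_t^\top .
\]
By \cite[Section 4]{pl}, the posterior entropy is $-\frac d2\ln|\b K_T|$ plus a term whose
expected increments do not depend on the stimuli. The \emph{greedy scheme} of \cite{pl}
maximizes $|\b K_{t+1}|$, that is,
\begin{equation}
\b u_{t+1}\in\arg\max_{\b u\in\U}\ [\b s_t;\b u]^\top\b K_t^{-1}[\b s_t;\b u].
\label{e:greedy}
\end{equation}
Ties may be broken arbitrarily. Write $\b K^{gr}_T$ for its matrices. The \emph{gain} of
another scheme on the same network is
\[
\limsup_{T\to\infty}\big(|\b K_T|/|\b K_T^{gr}|\big)^{1/m}.
\]
We shall see that $\b K^{gr}_T$ grows linearly. Thus a gain of $\Gamma$ means that the greedy
scheme needs up to about $\Gamma T$ steps to match $T$ steps of the other one. In the
entropy of $\b A$ given $\b V$, this is $\frac12\ln\Gamma$ nats per weight.

We call independent stimuli with law $\nu$ \emph{white interrogation}. Under it, the
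stationary covariance of $\b x_t$ in a stable network is
\begin{equation}
\b W=\diag(\bS,\b I),\qquad \bS=\bP\bS\bP^\top+\b G\b G^\top. \label{e:W}
\end{equation}
Stability makes the solution $\bS$ unique. It is positive definite, because any value of
$\b s_t$ can be produced by suitable recent values of $\b w$.

\section{Greedy Interrogation}\label{s:greedy}

To find the limit of the greedy scheme, we apply a determinant argument in the style of
Wynn \cite{wynn} to a Schur complement. We partition matrices as
\[
\b K=\begin{pmatrix}\b P&\b C^\top\\ \b C&\b D\end{pmatrix},\qquad
\b D\in\R^{c\times c},\qquad \b S=\b D-\b C\b P^{-1}\b C^\top .
\]
Let $\kappa=\tr\b K_0/c$. For an amplitude-limited scheme,
$c|\b S_t|^{1/c}\le\tr\b D_t\le c(t+\kappa)$, so
\[
\epsilon_t=1-\frac{|\b S_t|^{1/c}}{t+\kappa}\in[0,1).
\]
We also use the increasing concave function $\psi(y)=\frac1{2c}\ln(1+2c^2y)$. It satisfies
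$cy-c^3y^2\le\psi(y)\le cy$ for $y\ge0$.

\begin{lem}\label{l:step}
Let $\b K\succ0$, let $\b s$ be fixed, and put $a=\b s^\top\b P^{-1}\b s$. If $\b S^+(\b u)$
is the Schur complement belonging to $\b K+[\b s;\b u][\b s;\b u]^\top$, then
$|\b S^+(\b u)|\ge|\b S|$ and
\[
\int\ln\frac{|\b S^+(\b u)|}{|\b S|}\,d\nu(\b u)\ge\frac{\psi(|\b S|^{-1/c})}{1+a}.
\]
\end{lem}

\begin{proof}
Put $\b v=\b S^{-1/2}\b u/\sqrt{1+a}$ and $\b o=\b S^{-1/2}\b C\b P^{-1}\b s/\sqrt{1+a}$.
Block inversion, the identity $|\b K|=|\b P||\b S|$ and the matrix determinant lemma give
$|\b S^+|/|\b S|=1+\|\b v-\b o\|^2$. By Cauchy--Schwarz,
\begin{align*}
(1+\|\b v-\b o\|^2)(1+\|\b v+\b o\|^2)
&=(1+\|\b v\|^2+\|\b o\|^2)^2-4(\b v^\top\b o)^2\\
&\ge1+2\|\b v\|^2 .
\end{align*}
The symmetry of $\nu$ and the concavity of the logarithm now bound the integral from below
by $\frac1{2(1+a)}\int\ln(1+2\b u^\top\b S^{-1}\b u)\,d\nu$. By \eqref{e:kw}, the variable
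$\b u^\top\b S^{-1}\b u$ has mean $\tr\b S^{-1}$ and lies in $[0,c\tr\b S^{-1}]$. Replacing
the logarithm by its chord on this interval, the last integral is at least
$c^{-1}\ln(1+2c\tr\b S^{-1})$. Finally, $\tr\b S^{-1}\ge c|\b S|^{-1/c}$. \qed
\end{proof}

\begin{lem}\label{l:limit}
Take a stable network and an amplitude-limited scheme. Almost surely, the sequence
$(\b K_t/t,\b S_t/t,\epsilon_t)$ is bounded, and each limit point $(\b M,\b S,\epsilon)$
satisfies
\begin{gather}
\tr\b D\le c,\qquad |\b S|=(1-\epsilon)^c,\qquad \b M\succeq\diag(\b 0,\b S),\label{e:lim1}\\
\b P=[\bP,\b G_u]\,\b M\,[\bP,\b G_u]^\top+\b G_\zeta\b G_\zeta^\top, \label{e:lim2}
\end{gather}
where $\b P,\b C,\b D$ are the blocks of $\b M$.
\end{lem}

\begin{proof}
Boundedness follows from \eqref{e:slln}. The relations \eqref{e:lim1} are limits of the
corresponding relations at time $t$. For \eqref{e:lim2}, average the outer squares of the
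two sides of \eqref{e:state}. The cross terms with $\bz_t$ vanish by \eqref{e:slln}. The
boundary term $\b s_T\b s_T^\top/T$ vanishes because $\|\b w_t\|=O(\sqrt{\ln t})$ a.s. \qed
\end{proof}

\begin{cor}\label{c:greedy}
On every stable network, $\b K_T^{gr}/T\to\b W$ a.s.
\end{cor}

\begin{proof}
Since $\b P_{t+1}$ does not depend on $\b u_{t+1}$, rule \eqref{e:greedy} maximizes
$|\b S_{t+1}|$. Put $\sigma_t=|\b S_t|^{1/c}$ and $a_t=\b s_t^\top\b P_t^{-1}\b s_t$. A
maximum is at least an average, so Lemma~\ref{l:step} and $e^y\ge1+y$ give
\[
\sigma_{t+1}\ge\sigma_t+\frac{\sigma_t\psi(1/\sigma_t)}{c}\cdot\frac1{1+a_t}.
\]
The function $\sigma\psi(1/\sigma)/c$ increases to $1$. Moreover, by \eqref{e:slln},
\[
\sum_{t<T}\frac1{1+a_t}\ge T-\sum_{t<T}\ln(1+a_t)=T-\ln\frac{|\b P_T|}{|\b P_0|}=T-O(\ln T).
\]
Hence $\sigma_T\to\infty$, and then $\sigma_T\ge(1-o(1))T$. So $\epsilon=0$ at every limit
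point. Now \eqref{e:lim1} and the inequality of arithmetic and geometric means force
$\b S=\b D=\b I$, and then $\b C=\b 0$. Equation \eqref{e:lim2} becomes \eqref{e:W}, so
$\b M=\b W$. \qed
\end{proof}

The gain over the greedy scheme is therefore also the gain over white interrogation.

\section{Bounding the Gain}\label{s:bound}

A single direction of the state can be excited far more strongly than under white
interrogation. We avoid this difficulty by passing to a basis in which no coordinate
amplifies any frequency. The Jacobian of this change of basis depends only on the poles.

Fix a stable network. We first choose complex \emph{normal coordinates}
$s^1,\ldots,s^n$ for the state. The first $cJ$ coordinates of $\b s_t$ are the entries of
$\b u_t,\ldots,\b u_{t-J+1}$, in this order. They are orthonormal under white interrogation,
and we complete them to an orthonormal system. Then $\bP$ is block lower triangular, and
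its first block is strictly lower triangular. A unitary change of the last $p$ coordinates
makes the second block lower triangular too (Schur's theorem). In these coordinates
\[
\b W=\b I,\qquad \bP\bP^*+\b G\b G^*=\b I,
\]
and the diagonal $\phi_1,\ldots,\phi_n$ of $\bP$ consists of $cJ$ zeros followed by the
poles. Put $\mu_k=(1-|\phi_k|^2)^{1/2}$. In transfer functions $z$ is the unit delay, and
$\oint$ denotes the mean over $|z|=1$.

The next lemma is a form of the classical factorization of lossless filters into
first-order sections \cite{potapov,heuberger}. We include a proof.

\begin{lem}\label{l:cascade}
There are linear forms $y_t^1,\ldots,y^n_t$ in $(\b s_{t-1},\b w_t)$, with fixed coefficient
vectors of norm one, that have the following properties.
\begin{enumerate}
\item[(a)] The form $y_t^k-\mu_ks_{t-1}^k$ involves only $s_{t-1}^1,\ldots,s_{t-1}^{k-1}$
and $\b w_t$.
\item[(b)] The transfer function $\b h_k$ from $\b w$ to $y^k$ is analytic for $|z|<1/\rho$,
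and $\|\b h_k(z)\|=1$ for $|z|=1$.
\item[(c)] The transfer function from $\b w$ to $s^k$ is $\mu_k\b f_k(z)/(1-\phi_kz)$. If
$|z|=R\in[1,1/\rho)$, then $\|\b f_k(z)\|\le\omega^{k-1}$, where
$\omega=(R-\rho)/(1-R\rho)$.
\end{enumerate}
\end{lem}

\begin{proof}
Identify forms with their coefficient vectors. The forms $s_t^1,\ldots,s_t^n$ are the rows
of $[\bP,\b G]$, so they are orthonormal. Let $\mathcal L_k$ be the span of
$s_{t-1}^1,\ldots,s_{t-1}^k$ and the entries of $\b w_t$. Starting from $\b w_t^0=\b w_t$, we
construct vectors of forms $\b w_t^k$ whose entries, together with $s_t^1,\ldots,s_t^k$, are
an orthonormal basis of $\mathcal L_k$.

The form $s_t^k-\phi_ks_{t-1}^k$ lies in $\mathcal L_{k-1}$, has norm $\mu_k$, and is
orthogonal to $s_t^1,\ldots,s_t^{k-1}$. So there is a unit vector $\b v_k$ with
\[
s_t^k=\phi_ks_{t-1}^k+\mu_k\b v_k^*\b w_t^{k-1}.
\]
Define
\[
y_t^k=\mu_ks_{t-1}^k-\bar\phi_k\b v_k^*\b w_t^{k-1},\qquad
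\b w_t^k=(\b I-\b v_k\b v_k^*)\b w_t^{k-1}+\b v_ky_t^k .
\]
The map from $(s_{t-1}^k,\b v_k^*\b w_t^{k-1})$ to $(s_t^k,y_t^k)$ is unitary. This completes
the induction and proves (a).

Eliminating $s^k$ shows that $y^k$ arises from $\b v_k^*\b w^{k-1}$ through the filter
$b_k(z)=(z-\bar\phi_k)/(1-\phi_kz)$. Hence the transfer function $\bm\Theta_k$ from $\b w$ to
$\b w^k$ satisfies $\bm\Theta_0=\b I$ and
\[
\bm\Theta_k=(\b I-\b v_k\b v_k^*+b_k\b v_k\b v_k^*)\bm\Theta_{k-1},\qquad
\b f_k=\b v_k^*\bm\Theta_{k-1},\qquad \b h_k=b_k\b f_k .
\]
We have $|b_k(z)|^2=1+(|z|^2-1)\mu_k^2/|1-\phi_kz|^2$. On $|z|=1$ every factor is therefore
unitary, which gives (b). On $|z|=R$ its norm is at most
$(R-|\phi_k|)/(1-R|\phi_k|)\le\omega$, which gives (c). \qed
\end{proof}

\begin{thm}\label{t:upper}
For a stable network \eqref{e:model}, put
\[
\Pi=\prod_{k=1}^p\frac{c+1}{1-|\lambda_k|^2}.
\]
\begin{enumerate}
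\item[(a)] Let $T\ge1$ and $\b K_0\preceq\kappa_0\b W$. Every scheme with
$\sum_{t\le T}\E\|\b u_t\|^2\le cT$ satisfies $|\E\b K_T|\le\Pi\,(T+\kappa_0)^m|\b W|$.
\item[(b)] The gain of every power-limited scheme is a.s.\ at most
$\Pi^{1/m}\le(c+1)/(1-\rho^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $k$ and $T$. Setting $\b w_t=\b 0$ for $t>T$ does not change $y^k_1,\ldots,y_T^k$. Let
$\hat{\b u}(z)=\sum_{t\le T}\b u_tz^t$, and define $\hat{\bz}$ and $\hat{\b w}$ in the same
way. On the unit circle write $\b h_k=[\b h^u,\b h^\zeta]$ and
$\b h^\zeta=\|\b h^\zeta\|\,\b g$, where $\b g(z)$ is a measurable unit row vector.
Lemma~\ref{l:cascade}(b) and Cauchy--Schwarz give
\[
|\b h_k\hat{\b w}|^2\le\big(\|\b h^u\|\,\|\hat{\b u}\|+\|\b h^\zeta\|\,|\b g\hat{\bz}|\big)^2
\le\|\hat{\b u}\|^2+|\b g\hat{\bz}|^2 .
\]
By Parseval's identity,
\begin{equation}
\sum_{t\le T}|y_t^k|^2\le\sum_{t\le T}\|\b u_t\|^2+Z_T,\qquad Z_T=\oint|\b g\hat{\bz}|^2 .
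\label{e:energy}
\end{equation}
The variable $Z_T$ does not depend on the scheme, so \eqref{e:energy} covers arbitrary
feedback. It is a quadratic form in $\bz_1,\ldots,\bz_T$ with
$0\le Z_T\le\sum_t\|\bz_t\|^2$ and $\E Z_T=T$. Its eigenvalues thus lie in $[0,1]$ and sum to
$T$, whence $\E(Z_T-T)^4\le12T^2+48T$. By Borel--Cantelli, $Z_T/T\to1$ a.s.

Remove the term in $\bz_t$ from $y_t^k$ and call the rest $\tilde y_t^k$. This is a form in
$\b x_t$ of norm at most one. Since $\bz_t$ is independent of $\b x_t$, and by \eqref{e:slln},
\begin{equation}
\E\sum_{t\le T}|\tilde y_t^k|^2\le(c+1)T\ \text{ in (a)},\qquad
\sum_{t\le T}|\tilde y_t^k|^2\le(c+1+o(1))T\ \text{ in (b)}. \label{e:tilde}
\end{equation}
Let $\b L$ be the square matrix, in normal coordinates, for which
\[
\b L\b x_t=[\b u_t;\ldots;\b u_{t-J};\tilde y_t^{cJ+1};\ldots;\tilde y_t^n].
\]
Its rows have norm at most one. By Lemma~\ref{l:cascade}(a) it is triangular once $\b u_t$ is
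listed first, so $|\b L\b L^*|=\prod_{k=1}^p(1-|\lambda_k|^2)$.

In case (a), the first $c(J+1)$ diagonal entries of $\b L(\E\b K_T)\b L^*$ have arithmetic
mean at most $T+\kappa_0$. By \eqref{e:tilde}, each of the other $p$ is at most
$(c+1)(T+\kappa_0)$. Hadamard's inequality bounds the determinant by the product of the
diagonal entries, and so
\[
|\E\b K_T|\prod_{k=1}^p(1-|\lambda_k|^2)\le(c+1)^p(T+\kappa_0)^m .
\]
As $\b W=\b I$, this is (a). The same argument for $\b L\b K_T\b L^*$ gives
$\limsup|\b K_T|/|T\b W|\le\Pi$ a.s. Corollary~\ref{c:greedy} then gives (b). \qed
\end{proof}

\subsection{Networks That Approach the Bound}

Hadamard's inequality is an equality for uncorrelated coordinates. We now build networks
and stimuli for which the signals $y^k$ are nearly uncorrelated and each carries nearly the
full power.

Consider a \emph{chain} of $N$ neurons with $I=0$,
\begin{equation}
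r_t^1=\rho r_{t-1}^1+y_t+e_t^1,\qquad r_t^k=\rho r_{t-1}^k+r_{t-1}^{k-1}+e_t^k\quad(2\le k\le N).
\label{e:chain}
\end{equation}
Its input $y_t$ is a linear form in $\b u_t$ and in the previous activities of auxiliary
neurons, which receive nothing from the chain. The noises of the neurons are independent.
They have variance $\eta^2$, except that one auxiliary neuron may have variance $1$. For a
stationary process $\b w$, whose law does not depend on $\eta$, let $\b M$ be the stationary
value of $\E\b x_t\b x_t^\top$. Spectral densities are scaled so that white noise of unit
variance has density $1$. Let $P_\rho(z)=(1-\rho^2)/|1-\rho z|^2$ be the Poisson kernel.

\begin{lem}\label{l:chain}
Let the network be stable and let the spectral density of $\b w$ be at least $\delta'\b I$,
where $\delta'>0$. Suppose that, at $\eta=0$, the density of $y$ is $1$ under white
interrogation and at least $\alpha P_\rho$ under $\b w$. Then
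\[
\liminf_{\eta\to0}\frac{|\b M|}{|\b W|}\ge(\delta')^{m-N-1}\,\frac{\alpha^{N+1}}{(1-\rho^2)^N}.
\]
\end{lem}

\begin{proof}
At $\eta=0$, the activity $r_{t-1}^k$ is the output at time $t$ of the filter
$(z/(1-\rho z))^k$ applied to $y$. Put
\[
b(z)=\frac{z-\rho}{1-\rho z}=-\rho+(1-\rho^2)\frac z{1-\rho z}.
\]
There is thus a fixed matrix $\b L$ of rank $N+1$ with
$\b L\b x_t=[y_t;(by)_t;\ldots;(b^Ny)_t]$ at $\eta=0$. Since $|b|=1$ on the circle, these
signals have covariances $\oint b^{j-k}f$ when $y$ has density $f$. For $f=1$ the entries
are $b(0)^{|j-k|}=(-\rho)^{|j-k|}$, and the determinant is $(1-\rho^2)^N$. For $f=P_\rho$,
Poisson's formula and $b(\rho)=0$ give the identity matrix. By continuity in $\eta$,
\[
\lim_{\eta\to0}\frac{|\b L\b M\b L^\top|}{|\b L\b W\b L^\top|}\ge\frac{\alpha^{N+1}}{(1-\rho^2)^N}.
\]
For $\eta>0$, eigenvalue interlacing bounds the ratio on the left by the product of the
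$N+1$ largest eigenvalues of $\b W^{-1}\b M$. Since $\b x$ is a linear filter of $\b w$, we
have $\b M\succeq\delta'\b W$. So the remaining eigenvalues are at least $\delta'$. \qed
\end{proof}

\begin{thm}\label{t:lower}
Fix $\U$ and $\rho\in[0,1)$.
\begin{enumerate}
\item[(a)] For every $\Gamma<c/(1-\rho^2)$, there is a network with $I=J=0$ and all poles
equal to $\rho$ on which an amplitude-limited scheme without feedback has gain above
$\Gamma$.
\item[(b)] Let $\rho\le c/(c+2)$. For every $\Gamma<(c+1)/(1-\rho^2)$, there is a network
with $I=J=0$ and poles in $\{0,\rho\}$ on which a power-limited scheme has gain above
$\Gamma$.
\end{enumerate}
In both cases $\b K_T/T$ converges a.s., so the gain is a limit.
\end{thm}

\begin{proof}
Choose $\b u_*\in\U$ with $\|\b u_*\|^2=c$, and write $\bar u_t=\b u_*^\top\b u_t/\sqrt c$.
Let $\xi_t$ be a centered stationary signal of unit variance, specified below. At each step,
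independently, play $\xi_t\b u_*$ with probability $1-\delta$, and otherwise play a fresh
sample from $\nu$. Then $\E\|\b u_t\|^2=c$ and
\[
\b u_t=(1-\delta)\xi_t\b u_*+\b n_t .
\]
Given the whole of $\xi$ and $\bz$, the $\b n_t$ are independent and centered. So $\b n$ is
white and is uncorrelated with $(\xi,\bz)$ at all lags. Its covariance is
$\delta(1-\delta)\b u_*\b u_*^\top+\delta\b I\succeq\delta\b I$.

(a) Take $y_t=\bar u_t$ and no auxiliary neurons. Let $\xi$ be the symmetric Markov chain on
$\{-1,1\}$ that changes sign with probability $(1-\rho)/2$, independently of the noise. Its
density is $P_\rho$, and all stimuli lie in $\U$. Lemma~\ref{l:chain} applies with
$\alpha=(1-\delta)^2c$ and $\delta'=\delta$.

(b) Put $q(z)=1-\rho z$ and $\theta^2=(c+1)(1-\rho^2)$. The assumption on $\rho$ says that
$\theta^2\ge(1+\rho)^2=\max|q|^2$. By the Fej\'er--Riesz factorization there is a real
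polynomial $\pi(z)=\pi_0+\pi_1z$ with $|\pi|^2+|q|^2=\theta^2$ on the circle.

Add three auxiliary neurons. The first, $a_t$, is pure noise of variance $1$. The others are
$a'_t=a_{t-1}$ and $a''_t=\bar u_t$, each plus noise of variance $\eta^2$. Their poles are
zero. Let
\[
y_t=(\pi_1\bar u_t+\pi_0a''_{t-1}-\rho a_{t-1}+a'_{t-1})/\theta .
\]
With $\chi_t=a_{t-1}$, at $\eta=0$ this reads $y=z\,[\pi(1/z)\bar u+q(1/z)\chi]/\theta$. Its
density under white interrogation is $(|\pi|^2+|q|^2)/\theta^2=1$.

Take $\xi=c^{-1/2}(\pi/q)\chi$, which uses past observations only. Its variance is
$c^{-1}\oint(\theta^2/|q|^2-1)=1$. The part of $y$ driven by $\chi$ has transfer function
\[
z\,\frac{(1-\delta)|\pi|^2+|q|^2}{\theta q},
\]
and the rest of $y$ is uncorrelated with it. So the density of $y$ is at least
$(1-\delta)^2\theta^2/|q|^2=(1-\delta)^2(c+1)P_\rho$. The process $[\b n;\bz]$ has density at
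least $\delta\b I$, and it arises from $\b w$ through an invertible filter of norm at most
$1+\max|\pi/q|$. Lemma~\ref{l:chain} applies with $\alpha=(1-\delta)^2(c+1)$ and
$\delta'=\delta/(1+\max|\pi/q|)^2$.

In both cases the stationary processes are ergodic, and starting the filters at rest adds
only exponentially decaying terms. Hence the scheme is power-limited, $\b K_T/T\to\b M$ a.s.,
and the gain is $(|\b M|/|\b W|)^{1/m}$. Neither $m-N$ nor $\delta'$ depends on $N$. It
remains to take $\delta$ small, then $N$ large, then $\eta>0$ small. \qed
\end{proof}

\begin{cor}\label{c:exact}
Over networks \eqref{e:model} with poles of modulus at most $\rho$, the supremum of the gain
lies between $c/(1-\rho^2)$ and $(c+1)/(1-\rho^2)$, both for amplitude-limited and for
power-limited schemes. For power-limited schemes and $\rho\le c/(c+2)$, it equals
$(c+1)/(1-\rho^2)$.
\end{cor}

\section{Planning with a Discount Factor}\label{s:discount}

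One may hope to recover the lost factor by planning ahead. In this section $(\b A,\b V)$ is
drawn from the prior, and $\E$ includes this draw. Let $\F_t$ be generated by the stimuli
and responses up to time $t$, and write $\E_t=\E[\,\cdot\mid\F_t]$. Put
$\Delta_t=\ln|\b K_t|-\ln|\b K_{t-1}|$.

For $0<\beta<1$, a \emph{$\beta$-infomax scheme} is a maximizer of
$\E\sum_{t\ge1}\beta^t\Delta_t$ among the amplitude-limited schemes, possibly randomized,
that are not told $(\b A,\b V)$. By Section~\ref{s:bayes}, it maximizes the discounted
information about the parameters. It looks about $1/(1-\beta)$ steps ahead.

The objective is finite, although the prior gives weight to unstable networks. To see this,
put $k_t=1+\tr\b K_t$. From $\|\b x_{t+1}\|\le(1+\|\b A\|)\|\b x_t\|+\|\b e_t\|+\sqrt c$ we get
\begin{equation}
\ln\frac{k_{t+1}}{k_t}\le Y_t:=2\ln\Big(2+\sqrt c+\|\b A\|+\max_{l\le t}\|\b e_l\|\Big).
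\label{e:growth}
\end{equation}
Under the prior, $\ln(1+\|\b A\|)$ and $\ln(1+\|\b V\|)$ are integrable. The usual bound for
Gaussian maxima then gives $\E Y_t=O(\sqrt{\ln(t+2)})$. Finally, $\ln|\b K_t|\le m\ln k_t$.

We shall use only one consequence of optimality: it never pays to switch to white
interrogation for good. Define
\[
\gamma=\Big(\frac{m\,\beta^{J+1}}{1-\beta}\Big)^{1/2}.
\]

\begin{lem}\label{l:discount}
For a $\beta$-infomax scheme, a.s.\ on the event that the network is stable,
\[
\bar\epsilon:=\liminf_{T\to\infty}\frac1{\ln T}\sum_{t=1}^T\frac{\epsilon_t}t\le\frac{\gamma^2}c .
\]
\end{lem}

\begin{proof}
\emph{Step 1: splitting the information.}
The first $p$ entries of $\b x_t$ have the form $\sum_{l\ge1}\b H_l\b u_{t-l}$ plus a
function of $\b A$ and the noise, where the $\b H_l$ are polynomials in $\b A$. Subtract the
terms with $l\le J$ and call the result $\tilde{\b r}_t$. Then
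\[
[\tilde{\b r}_t;\b u_{t-J};\ldots;\b u_t]=\b H\b x_t,
\]
where $|\b H|=1$, and $\b H$ and $\b H^{-1}$ are polynomials in $\b A$. For $0\le i\le J+1$,
let $\b K_t^i$ be $\b H\b K_t\b H^\top$ without its last $ci$ rows and columns. Given
$\b A$ and the noise, $\b K_t^i$ is determined by $\b u_1,\ldots,\b u_{t-i}$.

For $i\le J$, let $\b S_t^i$ be the Schur complement of $\b K_t^{i+1}$ in $\b K_t^i$, and let
$\Delta_t^i=\ln|\b S_t^i|-\ln|\b S_{t-1}^i|$. Let $\Delta_t^{J+1}$ be the corresponding
increment of $\ln|\b K_t^{J+1}|$. These increments are nonnegative, and their sum is
$\Delta_t$. The matrix $\b H$ acts only within $\b s_{t-1}$ and keeps the stimulus
coordinates, so
\begin{equation}
\b S_t^0=\b S_t,\qquad |\b S_t^i|^{1/c}\le t+\kappa. \label{e:Si}
\end{equation}
Also $\b S_0^i\succeq\lambda_{\min}(\b K_0)\|\b H^{-1}\|^{-2}\b I$, so $\ln|\b S_0^i|$ is
integrable.

\emph{Step 2: comparison with white interrogation.}
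Fix $t\ge1$. Primes refer to a run with the same network and noise, which agrees with ours up
to time $t$ and uses white interrogation afterwards. Then a.s.
\begin{equation}
\sum_{j\ge1}\beta^j\E_t\Delta'_{t+j}\le\sum_{j\ge1}\beta^j\E_t\Delta_{t+j}. \label{e:opt}
\end{equation}
Otherwise, switching on the event where this fails would raise the objective. For $j\le i$ we
have $\Delta^{\prime i}_{t+j}=\Delta^i_{t+j}$, so these terms cancel. Dropping nonnegative
terms on the left and using $\Delta^{J+1}\le\Delta$ on the right, we obtain
\begin{equation}
\sum_{i=0}^J\sum_{j>i}\beta^j\E_t\Delta^{\prime i}_{t+j}\le
\sum_{i=0}^J\sum_{j>i}\beta^j\E_t\Delta^i_{t+j}+\sum_{j>J+1}\beta^j\E_t\Delta_{t+j}.
\label{e:cancel}
\end{equation}

Let $i\le J$ and $j>i$. Condition on $\F_t$, the network, all the noise, and the stimuli of
the primed run before time $t+j-i$. This fixes $\b K^{\prime i}_{t+j-1}$. It also fixes the
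vector that updates this matrix, except for its last block $\b u'_{t+j-i}$, which has law
$\nu$. So Lemma~\ref{l:step} applies. In it
$\ln(1+a)=\sum_{l>i}\Delta^{\prime l}_{t+j}$, and hence $1/(1+a)\ge1-\Delta'_{t+j}$. Put
\[
\psi_{01}=\psi\Big(\frac{1+\epsilon_t}{t+\kappa}\Big),\qquad
\psi_{ij}=\psi\Big(\frac1{t+j+\kappa}\Big)\quad\text{for }(i,j)\ne(0,1).
\]
By \eqref{e:Si} and the definition of $\epsilon_t$, these $\F_t$-measurable numbers are lower
bounds for the numerator in Lemma~\ref{l:step}. They are at most $2c/t$. Therefore
\[
\E_t\Delta^{\prime i}_{t+j}\ge\psi_{ij}-\frac{2c}t\,\E_t\Delta'_{t+j}.
\]
Moreover, $\psi_{ij}\ge c/t-O(j/t^2)$ and $\psi_{01}\ge c(1+\epsilon_t)/t-O(1/t^2)$, with
deterministic constants. Insert this into \eqref{e:cancel} and use \eqref{e:opt} once more.
With $B=\sum_{i=0}^J\sum_{j>i}\beta^j$, the result is
\begin{equation}
\begin{split}
\frac{c(B+\beta\epsilon_t)}t\le{}&\sum_{i=0}^J\sum_{j>i}\beta^j\E_t\Delta^i_{t+j}
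+\sum_{j>J+1}\beta^j\E_t\Delta_{t+j}\\
&+\frac{2c(J+1)}t\sum_{j\ge1}\beta^j\E_t\Delta_{t+j}+O(t^{-2}).
\end{split}\label{e:key}
\end{equation}

\emph{Step 3: summing over time.}
Fix $\Lambda\ge k_0$, a time $t_0\ge1$ and an event $\mathcal E\in\F_{t_0}$. Let $\tau$ be the
first $t$ with $k_t>\Lambda(t+1)$. Put $T_*=\min(T,\tau-1)$,
$\alpha=\Pr(\mathcal E,\tau=\infty)$, and
\[
\langle f_t\rangle=\E\Big[1_{\mathcal E}\sum_{t=t_0}^{T_*}f_t\Big].
\]
For $t\ge t_0$ the event $\mathcal E\cap\{t\le T_*\}$ is in $\F_t$, so
$\langle\E_tf_t\rangle=\langle f_t\rangle$. By bounded convergence, both $\langle1/t\rangle$
and $\E[1_{\mathcal E}\ln(T_*+1)]$ equal $(\alpha+o(1))\ln T$. Telescoping, with
\eqref{e:Si} and \eqref{e:growth}, gives
\begin{align*}
\sum_{t=t_0}^{T_*}\Delta^i_{t+j}&\le c\ln(T_*+1)+c\ln(1+j+\kappa)-\ln|\b S_0^i|\qquad(i\le J),\\
\sum_{t=t_0}^{T_*}\Delta_{t+j}&\le m\ln(T_*+1)+m\ln\Lambda+mjY_{T+j}-\ln|\b K_0| .
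\end{align*}
After weighting by $\beta^j$, summing over $j$ and taking expectations, all terms on the
right except the first contribute $o(\ln T)$. Now apply $\langle\cdot\rangle$ to
\eqref{e:key}. The terms $cB\alpha\ln T$ on the two sides cancel, and we are left with
\[
c\beta\,\Big\langle\frac{\epsilon_t}t\Big\rangle\le
\Big(\frac{m\beta^{J+2}}{1-\beta}+\frac{2cm(J+1)}{t_0(1-\beta)}\Big)\alpha\ln T+o(\ln T).
\]
Divide by $c\beta\ln T$ and apply Fatou's lemma. Then let $t_0\to\infty$ with $\mathcal E$
fixed. This gives
\[
\E[1_{\mathcal E}1_{\tau=\infty}\,\bar\epsilon\,]\le(\gamma^2/c)\Pr(\mathcal E,\tau=\infty)
\]
for all $\mathcal E\in\bigcup_t\F_t$. By the monotone class theorem the inequality extends to
the generated $\sigma$-algebra, which contains $\{\bar\epsilon>\gamma^2/c\}$. Hence
$\bar\epsilon\le\gamma^2/c$ a.s.\ on $\{\tau=\infty\}$. On a stable network,
\eqref{e:slln} shows that a.s.\ $\tau=\infty$ for some integer $\Lambda$. \qed
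\end{proof}

\begin{thm}\label{t:discount}
Let $0<\rho\le1-4\gamma$, and take any $\beta$-infomax scheme. For Lebesgue-almost every
$(\b A,\b V)$ with poles of modulus at most $\rho$, a.s.
\[
\liminf_{T\to\infty}\ \ln\frac{|\b K_T|}{|\b K_T^{gr}|}\le\frac{8m^2\gamma}{1-\rho}.
\]
\end{thm}

\begin{proof}
The prior has a positive density, so Lemma~\ref{l:discount} holds for almost every stable
network. It provides a limit point in Lemma~\ref{l:limit} with $c\epsilon\le\gamma^2$. By
Corollary~\ref{c:greedy}, it suffices to bound $|\b M|/|\b W|$ at this point.

By \eqref{e:lim1}, $\b D-\b S\succeq0$ and $\tr(\b D-\b S)\le c\epsilon\le\gamma^2$. Since
$\b M-\diag(\b 0,\b S)\succeq0$, it follows that for all $\b s$ and $\b u$
\[
2|\b u^\top\b C\b s|\le2\gamma\|\b u\|(\b s^\top\b P\b s)^{1/2}
\le\gamma(\|\b u\|^2+\b s^\top\b P\b s).
\]
Let $d_+$ and $d_-\le1$ be the largest and smallest eigenvalues of $\b D$. Replace both by
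their geometric mean, and then compare arithmetic and geometric means. This gives
$(\sqrt{d_+}-\sqrt{d_-})^2\le\tr\b D-c|\b D|^{1/c}\le\gamma^2$, so $d_+\le(1+\gamma)^2$.
Thus $\b M\preceq R^2\diag(\b P,\b I)$ with $R=1+2\gamma$. Note that
$1-R\rho\ge(1-\rho)/2>0$.

In normal coordinates, \eqref{e:lim2} now gives $\b P\preceq R^2(\bP\b P\bP^*+\b G\b G^*)$.
By iteration,
\[
\b P\preceq R^2\sum_{l\ge0}R^{2l}\bP^l\b G\b G^*(\bP^*)^l .
\]
Parseval's identity on $|z|=R$ and Lemma~\ref{l:cascade}(c) yield
\[
P_{kk}\le R^2\omega^{2k-2}\,\frac{1-|\phi_k|^2}{1-R^2|\phi_k|^2}\le\omega^{2k+1},
\]
because both $R$ and the fraction are at most $\omega$. Since $|\b D|\le1$, the inequalities
of Fischer and Hadamard give $|\b M|\le|\b P||\b D|\le\omega^{n^2+2n}\le\omega^{m^2}$.
Finally, $\ln\omega\le\omega-1=(R-1)(1+\rho)/(1-R\rho)\le8\gamma/(1-\rho)$. \qed
\end{proof}

Since $\gamma$ decays exponentially in $J$, a few delays, compared with the number of
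neurons, suffice to make this bound small.

\begin{cor}\label{c:discount}
Fix $\U$, numbers $\beta,\rho\in(0,1)$, and $\Gamma<c/(1-\rho^2)$. There are $d$ and $J$, a
nonempty open set of networks with $I=0$ and poles of modulus below $\rho$, and one
amplitude-limited scheme without feedback, with matrices $\b K_T$, such that the following
holds. If $\b K_T^\beta$ are the matrices of any $\beta$-infomax scheme, then for almost every
network in this set, a.s.
\[
\limsup_{T\to\infty}\big(|\b K_T|/|\b K_T^\beta|\big)^{1/m}>\Gamma .
\]
\end{cor}

\begin{proof}
Take the chain and the scheme of Theorem~\ref{t:lower}(a), with a pole $\rho'<\rho$ for which
$c/(1-\rho'^2)>\Gamma$. Regard the chain as a network with $J=\lceil\sqrt N\rceil$ and
$\b B_1=\cdots=\b B_J=\b 0$. As $N\to\infty$ we have $m=N+o(N)$ and $m\gamma\to0$. By
Lemma~\ref{l:chain} we can choose $\delta$, $N$ and $\eta$ so that $\rho\le1-4\gamma$ and
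\[
(|\b M|/|\b W|)^{1/m}\,e^{-8m\gamma/(1-\rho)}>\Gamma .
\]
For this fixed stimulus process, $\b M$ and $\b W$ are continuous functions of the stable
network. So the inequality holds on an open set, and Theorem~\ref{t:discount} applies there.
\qed
\end{proof}

\section{Discussion and Conclusions}\label{s:disc}

For stable linear networks and symmetric stimulus sets, we have determined the worst-case
loss of the greedy rule of \cite{pl} within the factor $1+1/c$. It is determined exactly
for power-limited competitors and $\rho\le c/(c+2)$. The constructions show where the loss
comes from. Concentrating the power in one input direction gives the factor $c$. Matching the
spectrum to the poles gives $1/(1-\rho^2)$. Stimulating in phase with the observed noise
raises $c$ to $c+1$. Theorem~\ref{t:upper} shows that more neurons, non-normal weights and
nonlinear feedback cannot add to this.

The closest earlier separation is due to Wagenmaker and Jamieson \cite{wj}. For the
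smallest-eigenvalue criterion and a known input matrix, they give a system with $d$ inputs and
poles at $1-1/d$ on which periodic inputs beat independent Gaussian inputs by a factor of
order $d$. Chatzikiriakos, Jamieson and Iannelli \cite{cji} express the benefit of input
design through instance-dependent quantities, for finite sets of candidate systems. Ito and
Proutiere \cite{ito} optimize within conditionally centered inputs. Mussmann \cite{mussmann}
finds the order of the approximation ratio of greedy design for the risk in static linear
regression. Our bound is for the determinant criterion, covers all causal inputs of the given
power, and involves only $c$ and the poles. Two of our tools are classical: the lossless
cascade, and the variable $b(z)$ of Lemma~\ref{l:chain}, which comes from the theory of
Laguerre models \cite{wahlberg}.

Linearity cannot be dropped. Take two neurons $r_t^i=\tanh(iu_t+e_t^i)$, $i=1,2$, with
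$I=J=0$, $\U=[-1,1]$ and $\b V=\eta^2\b I$. Rule \eqref{e:greedy} maximizes a strictly convex
function, so it plays only $\pm1$. Then $\b r_t$ stays within $\|\b e_t\|$ of the line spanned
by $(\tanh1,\tanh2)$, and $\limsup|\b K_T^{gr}/T|=O(\eta^2)$. For independent uniform stimuli,
the limit of $\b K_T/T$ stays nonsingular as $\eta\to0$, because $\tanh u$ and $\tanh2u$ are
linearly independent. The gain is thus unbounded even with zero recurrent weights.

Some questions remain. We do not know the exact constant for amplitude-limited schemes or for
$\rho>c/(c+2)$. Theorem~\ref{t:discount} bounds a lower limit, so it shows that discounted
planning falls behind at arbitrarily late times, and not that it does so at all late times.
Its proof also does not cover planning over a fixed finite window. Finally, it would be useful
to treat asymmetric stimulus sets, such as nonnegative intensities.

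\end{document}
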